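# From Exact to Stable Invariances: Sharp Conditioning Bounds for a Few Random Group Elements

Claude

*Autonomous unpublished manuscript*

## Abstract

An exactly invariant regression function can be computed by imposing the linear constraints that come from randomly sampled group elements. The existing analysis of this method (Soleymani et al., 2025b, 2026) assumes exact arithmetic. Matrix concentration makes the constraints well conditioned, but it requires a number of elements that grows with the feature dimension $r$. In this paper, we determine how well conditioned $k$ random constraints are, uniformly over compact groups and their representations. On the part of the representation moved by the identity component, the expected number of singular values below $\varepsilon$ is at most $r(C\varepsilon)^{k-1}$, where $C$ is an absolute constant. For connected groups and $k\ge3$, the bound improves to $r(C\varepsilon)^k$. Both bounds are sharp up to $C$: the worst compact group is $O(2)$, and the worst connected group is the circle. For any connected group, two random elements already give a least nonzero singular value of $r^{-1/2-o(1)}$ or more. As a consequence, learning with invariances needs only two group elements, each known to logarithmically many bits.

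**Keywords:** invariance, compact groups, least singular value, Wegner estimate, numerical stability

## 1. Introduction

In a finite-dimensional feature space, invariance is a linear condition. If a group $G$ acts on coefficient vectors through matrices $D(g)$, the invariant models are the solutions of $D(g)f=f$ for all $g\in G$. Several methods for learning with symmetries solve a small part of this system, obtained from generators of the group or of its Lie algebra (Finzi et al., 2021; Soleymani et al., 2025a).

What can be done when the group is available only through samples? Soleymani et al. (2025b) showed that in dimension $r$, the equations from $\mathcal O(r^2\log\frac1\delta)$ random elements have the correct solution space with probability $1-\delta$, whatever the group. An extended version keeps at most $r$ of the sampled elements (Soleymani et al., 2026). These algorithms test whether a real number is exactly zero and compute exact kernels. For a continuous group, however, the matrices $D(g)$ can only be stored approximately, and an arbitrarily small perturbation can destroy their common fixed space.

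Whether the invariant models can still be recovered depends on the smallest nonzero singular value of the system. With $\mathcal O(\log\frac r\delta)$ elements this value is bounded below by a constant, by the Alon–Roichman method (see Tahmasebi et al., 2026). At the other extreme, two random elements generate a dense subgroup of a connected compact Lie group almost surely, but this fact gives no bound that is uniform in the group. *We determine the trade-off between these two extremes.*

### 1.1. Problem statement

Let $G$ be a compact group with a continuous orthogonal representation $D$ on $V=\mathbb R^r$. We identify $G$ with its image, which is a compact Lie group. Write $G^0$ for its identity component, $q=|G/G^0|$ for the number of components, and $P_G$ for the orthogonal projection onto the fixed space $V^G$. Given independent Haar samples $S=(g_1,\dots,g_k)$, define

$$
A_S:=\frac1{\sqrt k}\begin{bmatrix}I-D(g_1)\\ \vdots\\ I-D(g_k)\end{bmatrix},\qquad
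\operatorname{gap}(S):=\min_{v\perp V^G,\ \|v\|=1}\|A_Sv\|.
$$

The constraints define $V^G$ exactly when $\operatorname{gap}(S)>0$. Since $\|A_S\|\le2$, their condition number is then at most $2/\operatorname{gap}(S)$. Let $N(\varepsilon)$ be the number of singular values at most $\varepsilon$ of the restriction of $A_S$ to $(V^{G^0})^\perp$. For connected $G$, we have $\operatorname{gap}(S)\le\varepsilon$ if and only if $N(\varepsilon)\ge1$.

In the learning problem, $G$ acts isometrically on a compact $d$-dimensional Riemannian manifold $\mathcal M$ without boundary. We observe $n$ independent pairs $(x_i,y_i)$, where $x_i$ is uniform and $y_i$ equals $f^\star(x_i)$ plus independent centered noise of bounded variance. The target $f^\star\in H^s(\mathcal M)$ is invariant, and $s>d/2$. The space $V$ is the largest initial sum of Laplace–Beltrami eigenspaces of dimension $r\le n^{d/(2s+d)}$, with orthonormal basis $\phi_1,\dots,\phi_r$.

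> How small can $\operatorname{gap}(S)$ be, in terms of $r$ and $k$ alone? In particular, does a constant number of random elements suffice at finite precision?

## 2. Main Result

For the circle acting on the plane, $k$ random rotations all lie within $\varepsilon$ of the identity with probability about $(\varepsilon/\pi)^k$. This suggests that each element should contribute a factor of $\varepsilon$. In a nonabelian group, one cannot prove this one element at a time, because a single element fixes an entire zero weight space. For example, every rotation of $\mathbb R^3$ has an axis. Our first result shows that this obstruction costs at most one factor of $\varepsilon$ in total.

**Theorem 1** *There is an absolute constant $C$ such that, for every compact group, every $r$-dimensional representation, every $k\ge2$ and every $\varepsilon>0$,*

$$\mathbb E\,N(\varepsilon)\le r\,(C\varepsilon)^{k-1}.$$

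*For $k=2$, we have $\mathbb E\,N(\varepsilon)\le4r\varepsilon$. Moreover, for $\varepsilon\le1/2$,*

$$\mathbb P(\operatorname{gap}(S)\le\varepsilon)\le\mathbb E\,N(\varepsilon)+\min\{r,q-1\}\,(2/3)^k.$$

The last term is the usual Alon–Roichman bound for the finite group $G/G^0$. It vanishes for connected groups, and for these we also recover the missing factor of $\varepsilon$.

**Theorem 2** *There is an absolute constant $C$ such that, for every connected compact group, every $r$-dimensional representation, every $k\ge3$ and every $\varepsilon>0$,*

$$\mathbb P(\operatorname{gap}(S)\le\varepsilon)\le\mathbb E\,N(\varepsilon)\le r\,(C\varepsilon)^{k}.$$

*For $k=2$ and every $0<\beta<2$, we have $\mathbb E\,N(\varepsilon)\le C_\beta\,r\varepsilon^\beta$, where $C_\beta$ depends only on $\beta$.*

Neither the exponents nor the linear dependence on $r$ can be improved.

**Proposition 3** *Let $r=2m$ and $0<\varepsilon\le1$.*

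1. *For $O(2)^m$ acting on $\mathbb R^r$, we have $\mathbb P(\operatorname{gap}(S)\le\varepsilon)\ge1-\exp\big(-\frac r4(\varepsilon/\pi)^{k-1}\big)$.*
2. *For $SO(2)^m$ acting on $\mathbb R^r$, we have $\mathbb P(\operatorname{gap}(S)\le\varepsilon)\ge1-\exp\big(-\frac r2(\varepsilon/\pi)^{k}\big)$.*
3. *For $SO(2)$ acting on the Fourier modes of frequencies $1,\dots,m$, every $k$-tuple satisfies $\operatorname{gap}(S)\le2\pi/\lfloor m^{1/k}\rfloor$.*

Thus $k\ge3$ random elements of any connected group achieve $\operatorname{gap}(S)\ge C^{-1}(\delta/r)^{1/k}$ with probability $1-\delta$. As a function of $r$, this matches the *best possible* choice of $k$ elements of the circle. With $k$ of order $\log\frac r\delta$, it recovers the constant gap of Alon and Roichman.

The proofs integrate by parts on $G^k$ and divide the directions of differentiation into two classes. Directions orthogonal to simultaneous conjugation satisfy the same estimate as in an abelian group. The conjugation directions span at most one copy of the Lie algebra out of $k$, which explains the exponent $k-1$. For connected groups, the roots come in opposite pairs, and this halves the main term of the estimate.

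Algorithm 1 uses these bounds in spectral averaging. It replaces the exact kernel computations with a single singular value threshold.

---

**Algorithm 1** Spectral Averaging with Inexact Constraints

**Input:** Data $\{(x_i,y_i)\}_{i=1}^n$, an integer $k$, a threshold $\varepsilon$, and an oracle accuracy $\nu$.

1. Set $\widetilde f_\ell\leftarrow\frac1n\sum_i y_i\phi_\ell(x_i)$ for $\ell\in[r]$.
2. Sample $g_1,\dots,g_k$, and obtain matrices $\widetilde D_i$ with $\|\widetilde D_i-D(g_i)\|\le\nu$.
3. Form $\widetilde A$ by stacking the matrices $(I-\widetilde D_i)/\sqrt k$.
4. Let $\widetilde P$ project onto the right singular vectors of $\widetilde A$ with singular values at most $\varepsilon/2$.

**Return:** $\widehat f=\sum_\ell(\widetilde P\widetilde f)_\ell\,\phi_\ell$.

---

**Theorem 4** *Let $G$ be connected, $\delta\in(0,1)$ and $0\le\zeta\le n^{-1/2}$. Run Algorithm 1 with $k=2$, $\varepsilon=\delta/(4r)$ and $\nu=\varepsilon\zeta/2$. With probability at least $1-\delta$ over the two group elements, and for all admissible oracle errors,*

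$$\|\widetilde P-P_G\|\le\zeta\qquad\text{and}\qquad\mathbb E_{\rm data}\|\widehat f-f^\star\|_{L^2}^2=\mathcal O\big(n^{-s/(s+d/2)}\big).$$

*The same conclusions hold for any compact $G$ and any $k,\varepsilon$ with $\mathbb P(\operatorname{gap}(S)\le\varepsilon)\le\delta$.*

For $\zeta=0$, the estimator is exactly invariant. For $\zeta>0$, it suffices to know the entries of two matrices to $\lceil\log_2(8r^2/(\delta\zeta))\rceil$ binary places.

## 3. Conclusion

Random invariance constraints are stable long before they form an expander, and the trade-off between their number and their conditioning has a sharp bound that does not depend on the group. One endpoint remains unresolved: for two elements of a connected group, we prove every exponent below $2$, but not $2$ itself. We have also not optimized $C$, and the value given by our proof is large.

## Appendix A. Related Work

Spectral averaging is due to Soleymani et al. (2025a), and its version with random constraints to Soleymani et al. (2025b, 2026). We keep their sampling oracle and use their statistical analysis. The closest quantitative results follow Alon and Roichman (1994), through the matrix Chernoff method of Ahlswede and Winter (2002) as applied by Landau and Russell (2004). Narayanan (2018) treats compact Lie groups in this way, and Tahmasebi et al. (2026) apply it to data augmentation. These bounds take $k$ to be at least of order $\log r$.

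Dense generation of connected compact groups by two elements goes back to Auerbach and to Schreier and Ulam (1935). For a *fixed semisimple* group, Dolgopyat (2002) and Varjú (2013) bound the gap in terms of the highest weight. Varjú's bound decays only polylogarithmically, with a constant depending on the group and the generators. Dense algebraic generators of a simple group have a gap that does not decay at all (Bourgain and Gamburd, 2008; Benoist and de Saxcé, 2016). Random elements of large unitary groups have a nearly optimal gap in tensor representations of small degree (Hastings, 2007; Bordenave and Collins, 2024). These results give larger gaps than ours within their families. Theorems 1 and 2 give tail bounds at every scale, with one constant for all groups and representations. We know of no earlier such bound for fixed $k$.

Bounds on expected eigenvalue counts are known as Wegner estimates (Wegner, 1981). Several of our tools are standard. The integration by parts is a Schwinger–Dyson equation, as used for Haar unitaries by Hastings (2007). The splitting of directions is the Coulomb gauge of gauge theory. The use of the Golden–Thompson inequality follows Ahlswede and Winter (2002), and the inclusion–exclusion in Appendix B.2 is modeled on the decomposition of Hoeffding and of Efron and Stein (1981).

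## Appendix B. Proofs

**Setting and notation.** The count $N(\varepsilon)$ is unchanged by complexification and is additive over direct sums. To bound it, we may therefore assume that $G\subseteq U(r)$ acts irreducibly and has Lie algebra $\mathfrak g\ne0$. We write $g$ for $D(g)$, and scalars for multiples of the identity.

Equip $\mathfrak g$ with a multiple of the inner product $\operatorname{tr}(X^*Y)$, and let $\mathcal B$ be an orthonormal basis. By Schur's lemma, we can choose the multiple so that $\sum_{X\in\mathcal B}X^*X=I$. For a matrix $B$, and for a symmetric operator $U$ on $\mathfrak g$, define

$$\Phi(B):=\sum_{X\in\mathcal B}X^*BX,\qquad Q(U):=\sum_{X\in\mathcal B}X^*\,U(X).$$

Both maps are independent of the basis, preserve order, and send the identity to $I$. For $Q$, this is seen in an eigenbasis of $U$. Both maps are equivariant. In particular, $gQ(U)g^{-1}=Q(\mathrm{Ad}_gU\mathrm{Ad}_g^{-1})$. Set

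$$L_i:=2-g_i-g_i^{-1},\quad L:=\sum_iL_i=kA_S^*A_S,\quad\Lambda_i:=2-\mathrm{Ad}_{g_i}-\mathrm{Ad}_{g_i}^{-1},\quad\Lambda:=\sum_i\Lambda_i.$$

Unless stated otherwise, matrix entries refer to an orthonormal eigenbasis $Lv_a=\lambda_av_a$. Let $\tau(B):=r^{-1}\mathbb E\operatorname{tr}B$ and $z(t)=z_k(t):=\tau(e^{-tL})$. Then

$$\mathbb E\,N(\varepsilon)\le r\,e^k\,z(\varepsilon^{-2}).\tag{1}$$

If the law of $B$ is invariant under conjugation by $G$, Schur's lemma gives $\mathbb EB=\tau(B)I$. For independent Hermitian matrices $H_i$ with such laws, the Golden–Thompson inequality $\operatorname{tr}e^{H+H'}\le\operatorname{tr}(e^He^{H'})$ therefore gives

$$\tau\big(e^{-\sum_iH_i}\big)\le\prod_i\tau(e^{-H_i}).\tag{2}$$

The claimed bounds are trivial for $\varepsilon\ge1$, so we only need to bound $z(t)$ for $t\ge1$.

### B.1. Proof of Theorem 1

**Step 1: Integration by parts.** For $\xi\in\mathfrak g^k$, replace each $g_i$ by $e^{s\xi_i}g_i$. This preserves Haar measure. At $s=0$, we have $L'=-J_\xi$, where

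$$J_\xi:=\sum_i(\xi_ig_i-g_i^{-1}\xi_i)$$

is Hermitian. Also $L''=-\sum_i(\xi_i^2g_i+g_i^{-1}\xi_i^2)$, which sums to $2k-L$ over an orthonormal basis of $\mathfrak g^k$.

Let $F=f'$ be smooth. The second derivative of $\mathbb E\operatorname{tr}f(L)$ in $s$ vanishes. The divided-difference formula for derivatives of matrix functions then gives

$$\mathbb E\operatorname{tr}\big[(2k-L)F(L)\big]=\mathbb E\sum_\xi\sum_{a,b}K_{ab}\,|(J_\xi)_{ab}|^2,\qquad K_{ab}:=\frac{F(\lambda_b)-F(\lambda_a)}{\lambda_a-\lambda_b},\tag{3}$$

with $K_{ab}=-F'(\lambda_a)$ when $\lambda_a=\lambda_b$. Here $\xi$ runs over an orthonormal basis of $\mathfrak g^k$. The sum is the trace of a quadratic form, so we may evaluate it in a basis that depends on $S$.

**Step 2: A basis adapted to conjugation.** Define $\partial:\mathfrak g\to\mathfrak g^k$ by $\partial Z=(Z-g_iZg_i^{-1})_i$. Then $\partial^*\xi=\sum_i(\xi_i-g_i^{-1}\xi_ig_i)$ and $\partial^*\partial=\Lambda$. Put

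$$M_\xi:=\sum_i(1+g_i^{-1})\,\xi_i\,(g_i-1).$$

Expanding shows that $M_\xi=J_\xi-\partial^*\xi$ and $J_{\partial Z}=LZ-ZL$. Using the basis whose vectors have one nonzero coordinate $X\in\mathcal B$, we also get

$$\sum_\xi M_\xi^*M_\xi\preceq4L.\tag{4}$$

Now take an orthonormal eigenbasis of $\Lambda$, with $\Lambda Z=\mu Z$. The vectors $\xi=\partial Z/\sqrt\mu$ for $\mu>0$, together with an orthonormal basis of $\ker\partial^*$, form an orthonormal basis of $\mathfrak g^k$. For $\xi\in\ker\partial^*$, we have $J_\xi=M_\xi$. For $\xi=\partial Z/\sqrt\mu$, we have

$$(J_\xi)_{ab}=\frac{\lambda_a-\lambda_b}{\sqrt\mu}Z_{ab},\qquad(M_\xi)_{ab}=\frac{\lambda_a-\lambda_b-\mu}{\sqrt\mu}Z_{ab}.\tag{5}$$

**Step 3: The case $k=2$.** Take $F(\lambda)=(\lambda+s)^{-1/2}$ with $s>0$, and write $F_a=F(\lambda_a)$ and $W_a=-F'(\lambda_a)$. Since $-F'$ is convex, $2K_{ab}\le W_a+W_b$. We claim that, for $x=\lambda_a-\lambda_b\ge0$ and $\mu\ge0$,

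$$2x(F_b-F_a)\le W_b(x-\mu)^2+W_a(x+\mu)^2+2\mu(F_a+F_b).\tag{6}$$

By homogeneity, assume that $\lambda_b+s=1$ and $\lambda_a+s=y^2$, with $y\ge1$. The right side minus the left side is convex in $\mu$ and nonnegative at $\mu=0$. Its derivative there is at least $2(1+1/y)-(y^2-1)$, which is nonnegative if $y\le2$. If $y\ge2$, drop the term containing $W_a$ and set $u=x-\mu$. What remains is

$$\tfrac12u^2-2u(1+1/y)+4(y-1/y)\ge-\tfrac92+6>0.$$

This proves (6).

Pair the terms $(a,b)$ and $(b,a)$ in (3). Use $2K_{ab}\le W_a+W_b$ on $\ker\partial^*$, and use (5) and (6) in the other directions. Since $\sum_ZZ^*Z=I$, the sum on the right of (3) is at most

$$\sum_\xi\sum_bW_b\|M_\xi v_b\|^2+2\operatorname{tr}F(L)\le\operatorname{tr}\big[-4LF'(L)+2F(L)\big],$$

by (4). For $k=2$, rearranging and using $\mathbb EL=4I$ gives

$$2s\,\tau\big((L+s)^{-3/2}\big)\le\tau(LF(L))\le\tau(L^{1/2})\le2.$$

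Set $s=4\varepsilon^2$. Since $N(\varepsilon)$ counts the eigenvalues of $L$ in $[0,2\varepsilon^2]$, we obtain $\mathbb E\,N(\varepsilon)\le6^{3/2}r\varepsilon/4\le4r\varepsilon$.

**Step 4: A differential inequality for general $k$.** Take $F(\lambda)=e^{-t\lambda}$. Define $x_{ab}:=t(\lambda_a-\lambda_b)$ and $\psi(x):=\frac{\tanh(x/2)}{x/2}$, so that $0<\psi(x)\le\min\{1,2/|x|\}$. We have $K_{ab}=\frac t2(e^{-t\lambda_a}+e^{-t\lambda_b})\psi(x_{ab})$. By symmetry, we may replace $K_{ab}$ in (3) by $te^{-t\lambda_b}\psi(x_{ab})$.

Fix $\gamma\in(0,1]$, and let $\omega:=\psi+\gamma(1-\psi)$. For all real $x$ and all $m>0$,

$$\psi(x)\frac{x^2}m\le\omega(x)\frac{(x-m)^2}m+2+\frac{10}{\gamma(1+m)}.\tag{7}$$

To see this, subtract $\psi(x)(x-m)^2/m$ from both sides. The left side becomes $\psi(x)(2x-m)$. This is at most $2$ if $x\le m$, and at most $2+2(x-m)/x\le4$ otherwise. This settles all cases except $x>m\ge4$. In that case $1-\psi(x)\ge1/2$, and

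$$\frac{2(x-m)}x\le\frac{2(x-m)}m\le\frac{\gamma(x-m)^2}{2m}+\frac2{\gamma m},$$

which proves (7).

Apply (7) with $m=t\mu$ in the directions (5), and use $\psi\le\omega$ on $\ker\partial^*$. Equation (3) gives

$$2(k-1)z+z'\le\frac1r\,\mathbb E\,\Gamma_\gamma+\frac{10}\gamma\,\tau(Q_te^{-tL}),\tag{8}$$

where

$$\Gamma_\gamma:=t\sum_\xi\sum_{a,b}e^{-t\lambda_b}\omega(x_{ab})|(M_\xi)_{ab}|^2,\qquad Q_t:=Q\big((1+t\Lambda)^{-1}\big).$$

The next two steps bound the last term of (8).

**Step 5: An estimate for one element.** We show that, for all $t>0$,

$$\tau\Big((1+tL_1)^{-1}\,Q\big((1+t\Lambda_1)^{-1}\big)\Big)\le t^{-1/2}.\tag{9}$$

This is trivial for $t\le1$. In this step, use an eigenbasis of $g_1$, with eigenvalues $e^{\mathrm i\theta_a}$. Let $p_{ab}=\sum_{X\in\mathcal B}|X_{ab}|^2$, so that $\sum_{a,b}p_{ab}=r$. Let $\Delta_{ab}\in(-\pi,\pi]$ represent $\theta_a-\theta_b$. The function $\varphi(\theta):=(1+t|1-e^{\mathrm i\theta}|^2)^{-1}$ has mean $\bar\varphi=(1+4t)^{-1/2}$ on the circle. The left side of (9) equals

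$$r^{-1}\,\mathbb E\sum_{a,b}p_{ab}\,\varphi(\theta_b)\varphi(\Delta_{ab}).$$

Let $h$ be a real periodic antiderivative of $\varphi-\bar\varphi$, viewed as a function of a unitary matrix. The derivative of $h(e^{sX}g_1)$ at $s=0$ has entries

$$\frac{h(\theta_a)-h(\theta_b)}{e^{\mathrm i\Delta_{ab}}-1}X_{ab},$$

interpreted by continuity when $\Delta_{ab}=0$. The quantity $\mathbb E\operatorname{tr}[X^*h(e^{sX}g_1)]$ is constant in $s$. Differentiate, sum over $X$, and take imaginary parts. This yields

$$\mathbb E\sum_{a,b}p_{ab}c_{ab}\varphi_{ab}=\bar\varphi\;\mathbb E\sum_{a,b}p_{ab}c_{ab}\le r\bar\varphi,$$

where $c_{ab}=\frac{\Delta_{ab}}2\cot\frac{\Delta_{ab}}2\in[\cos^2\frac{\Delta_{ab}}2,1]$, and $\varphi_{ab}$ is the mean of $\varphi$ on the arc from $\theta_b$ to $\theta_b+\Delta_{ab}$.

The triangle inequality and $1+(x+y)^2\le\frac43(1+x^2)(1+y^2)$ give $\varphi(\theta_b)\varphi(\Delta_{ab})\le\frac43\varphi_{ab}$. Also $(1-c_{ab})\varphi(\Delta_{ab})\le\frac1{4t}$. Hence the left side of (9) is at most $\frac43\bar\varphi+\frac1{4t}$, which is at most $t^{-1/2}$ for $t\ge1$.

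**Step 6: From one element to $k$ elements.** We show that, for every $\kappa\in(0,1]$,

$$\tau(Q_te^{-tL})\le\kappa\,z(t)+2\Big(\frac4{\kappa^2\sqrt t}\Big)^k.\tag{10}$$

First, $Q_t$ almost commutes with each $g_i$. Indeed, $U=(1+t\Lambda)^{-1}$ satisfies

$$\|(\mathrm{Ad}_{g_i}^{\pm1}-1)U\|^2\le\|U\Lambda U\|\le\frac1{4t}.$$

Thus $\|[\mathrm{Ad}_{g_i},U]\|\le t^{-1/2}$, and equivariance gives $\|[g_i,Q_t]\|\le t^{-1/2}$.

Set $t_0=\kappa^2t/4$, and define

$$Q^{(i)}:=Q\big((1+t_0\Lambda_i)^{-1}\big),\qquad H_i:=t_0L_i+\kappa\,(Q^{(i)})^{-1},\qquad H:=\sum_iH_i.$$

We have $0\prec Q_t\preceq Q^{(i)}\preceq I$. Moreover, $Q^{(i)}$ depends only on $g_i$ and commutes with it. Since $e^{-\kappa/x}\le x/(e\kappa)$ for $x>0$, inequality (9) gives $\tau(e^{-H_i})\le2/(e\kappa^2\sqrt t)$. By (2),

$$\tau(e^{-H})\le\Big(\frac2{e\kappa^2\sqrt t}\Big)^k.$$

For $s\ge0$, compress $Q_t-\kappa$ to the range of $\mathbf 1[tL\le s]$, and let $\mathcal V_s$ be the span of the eigenvectors with positive eigenvalues. Since $Q_t\preceq I$,

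$$\operatorname{tr}\big[(Q_t-\kappa)e^{-tL}\big]=\int_0^\infty e^{-s}\operatorname{tr}\big[(Q_t-\kappa)\mathbf 1[tL\le s]\big]\,ds\le\int_0^\infty e^{-s}\dim\mathcal V_s\,ds.$$

Take a unit vector $v\in\mathcal V_s$, and let $w=Q_tv$. Then $\|w\|\ge\langle v,Q_tv\rangle\ge\kappa$. Since inversion reverses order,

$$\kappa\langle w,(Q^{(i)})^{-1}w\rangle\le\kappa\langle v,Q_tv\rangle\le\|w\|^2.$$

The commutator bound gives

$$\langle w,Lw\rangle\le2\langle v,Lv\rangle+\frac{2k}t\le\frac{2(s+k)}{\kappa^2t}\|w\|^2.$$

Therefore $\langle w,Hw\rangle\le\frac{s+3k}2\|w\|^2$ on $Q_t\mathcal V_s$, which has the same dimension as $\mathcal V_s$. By the min–max principle, $\dim\mathcal V_s\le e^{(s+3k)/2}\operatorname{tr}e^{-H}$. Integrating in $s$ and using $2\sqrt e<4$ proves (10).

**Step 7: Solving the inequality.** Take $\gamma=1$. By (4), $r^{-1}\mathbb E\,\Gamma_1\le-4tz'$. Apply (10) with $\kappa=t^{-1/(8k)}$. For $t\ge1$, inequality (8) becomes

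$$(1+4t)z'+2(k-1)z\le10\,t^{-1/(8k)}z+20\cdot4^k\,t^{1/4-k/2}.$$

Thus $y(t):=(1+4t)^{(k-1)/2}z(t)$ satisfies

$$y'\le\tfrac52\,t^{-1-1/(8k)}\,y+5\cdot9^k\,t^{-5/4}.$$

Grönwall's inequality gives $y(t)\le e^{20k}(5^{k/2}+20\cdot9^k)$. Together with (1) and $k\le2(k-1)$, this proves $\mathbb E\,N(\varepsilon)\le r(C\varepsilon)^{k-1}$.

**Step 8: The component group.** Return to the original representation. It remains to consider its nontrivial irreducible constituents that factor through $G/G^0$. On each of them, $0\preceq L_i\preceq4$ and $\mathbb EL_i=2$, so convexity gives $\tau(e^{-L_i})\le(1+e^{-4})/2$. By (2), a constituent of dimension $r'$ has a singular value at most $1/2$ with probability at most

$$r'\Big(e^{1/4}\,\frac{1+e^{-4}}2\Big)^k\le r'(2/3)^k.$$

The dimensions of the distinct constituents of this kind sum to at most $\min\{r,q-1\}$. A union bound completes the proof. ■

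### B.2. Proof of Theorem 2

Let $G$ be connected, with maximal torus $T$. Write $g_i=h_ic_ih_i^{-1}$, where all variables are independent, $h_i$ is Haar distributed in $G$, and $c_i\in T$ has the density from Weyl's integration formula. Let $P_0$ project onto the zero weight space $V^T$, and put $P_i=h_iP_0h_i^{-1}$. For $\eta>0$, decompose

$$\mathbf 1[L_i\le\eta^2]=P_i+R_i.$$

Here $R_i$ projects onto the $h_i$-translates of the weight spaces with weights $\chi\ne0$ satisfying $|e^\chi(c_i)-1|\le\eta$.

**Step 1: Nonzero weights rarely contribute.** The Weyl density is

$$|\mathcal W|^{-1}\sum_{w,w'\in\mathcal W}\operatorname{sgn}(ww')\,e^{w\rho-w'\rho},$$

where $\mathcal W$ is the Weyl group and $\rho$ is half the sum of the positive roots. The points $w'\rho$ are distinct and lie on a sphere. For fixed $w$ and $\chi\ne0$, the line $w\rho+\mathbb R\chi$ therefore contains at most two of them. It follows that $\sum_{j\in\mathbb Z}|\mathbb E\,e^{j\chi}(c_i)|\le2$.

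Hence $e^\chi(c_i)$ has density at most $2$ with respect to the uniform law on the circle. The points within distance $\eta$ of $1$ have uniform measure at most $\eta/2$. Thus

$$\mathbb E[R_i\mid h_1,\dots,h_k]\preceq\eta I.\tag{11}$$

**Step 2: A factor of one half.** We claim that

$$\Phi(P_i)\preceq\tfrac12I.\tag{12}$$

Choose $\mathcal B$ to consist of a basis of the Lie algebra $\mathfrak t$ of $T$ and a pair $X,Y$ from each real root plane. The root vectors $X_{\pm\chi}=(X\pm\mathrm iY)/\sqrt2$ satisfy $X_\chi^*=-X_{-\chi}$. Since $\mathfrak t$ annihilates $V^T$,

$$\Phi(P_0)=\sum_{\chi\text{ a root}}X_\chi P_0X_\chi^*.$$

The summands are supported on distinct weight spaces, so $\|\Phi(P_0)\|=\max_\chi\|X_\chi P_0\|^2$. If there are no roots, then $\Phi(P_0)=0$.

For a unit vector $v\in V^T$, we have $\sum_\chi\|X_\chi v\|^2=1$. Also $[X_\chi,X_{-\chi}]v=0$, so $\|X_\chi v\|=\|X_{-\chi}v\|$. Each term of the sum is therefore at most $1/2$. Equivariance now gives (12).

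**Step 3: Transfer to the spectral projections of $L$.** Fix $k\ge2$ and $\gamma\in(0,1]$. We show that, for all $u>0$,

$$\mathbb E\,\#\Big\{\text{eigenvalues of }\Phi\big(\mathbf 1[L\le u^2]\big)\text{ above }\tfrac12+\gamma\Big\}\le C_{k,\gamma}\,r\,u^k.\tag{13}$$

The idea is that (12) applies unless all $k$ of the projections $R_i$ take part.

Set $\kappa=\gamma/3$, $m=\lceil2k/\kappa^2\rceil$ and $\eta=2\sqrt m\,u/\kappa$. For $\mathcal I\subseteq[k]$, define

$$E_{\mathcal I}:=\frac1k\Big(\sum_{i=1}^kP_i+\sum_{i\in\mathcal I}R_i\Big),\qquad B_{\mathcal I}:=E_{\mathcal I}^m,\qquad B:=B_{[k]}.$$

Each $E_{\mathcal I}$ is an average of orthogonal projections, so these matrices lie between $0$ and $I$.

*The full set.* Let $\Pi=\mathbf 1[L\le u^2]$. We have $1-B\preceq m(1-E_{[k]})\preceq mL/\eta^2$, so $\|(1-B)\Pi\|\le\kappa/2$. For a unit vector $x$, this gives $\|\Pi x\|\le\|Bx\|+\kappa/2$. Both norms are at most one, so $\|\Pi x\|^2\le\|Bx\|^2+\kappa$. Hence

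$$\Pi\preceq B+\kappa.\tag{14}$$

*Proper subsets.* If $j\notin\mathcal I$, then $1-P_j\preceq k(1-E_{\mathcal I})$. Consequently,

$$\|(1-P_j)B_{\mathcal I}\|^2\le k\max_{0\le x\le1}x^{2m}(1-x)\le\frac k{2m}\le\frac{\kappa^2}4.$$

Thus $B_{\mathcal I}\preceq P_jB_{\mathcal I}P_j+\kappa\preceq P_j+\kappa$. By (12),

$$\|\Phi(B_{\mathcal I})\|\le\tfrac12+\kappa\qquad(\mathcal I\ne[k]).\tag{15}$$

*Inclusion–exclusion.* Choose an integer $\ell=\ell(k,\gamma)$ with $2^k(\frac12+\kappa)^\ell\le\frac12(\frac12+2\kappa)^\ell$, and let

$$Y:=\sum_{\mathcal I\subseteq[k]}(-1)^{k-|\mathcal I|}\,\Phi(B_{\mathcal I})^\ell.$$

By (15), $\|Y-\Phi(B)^\ell\|\le\frac12(\frac12+2\kappa)^\ell$. By (14) and Weyl's eigenvalue inequality, the count in (13) is at most the number of eigenvalues of $Y$ that are at least $2^{-\ell-1}$. This number is at most $4^{\ell+1}\operatorname{tr}Y^2$.

Expand $\Phi(B)^\ell$ into monomials $\Phi(w_1)\cdots\Phi(w_\ell)$, where each $w_j$ is a word of length $m$ in the letters $P_i,R_i$. The coefficients are positive and sum to $2^{m\ell}$. The alternating sum $Y$ keeps exactly the monomials that contain every $R_i$. Hence $Y^2$ is a combination, of total weight at most $4^{m\ell}$, of monomials that contain every $R_i$ at least twice.

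Condition on $h_1,\dots,h_k$. We claim that the expectation of each such monomial has norm at most $\eta^k$. Write $\Phi(w)=\mathcal X^*(w\otimes I)\mathcal X$, where $\mathcal Xv=(Xv)_{X\in\mathcal B}$ is an isometry. The monomial is then a product of deterministic contractions and factors $R_i\otimes I$, which we abbreviate to $R_i$. View these as multiplication operators on vector-valued $L^2$ functions of $(c_1,\dots,c_k)$.

Let $\mathsf E_i$ be the orthogonal projection that averages over $c_i$. It commutes with every factor other than $R_i$. By (11),

$$\|\mathsf E_iR_i\|^2=\|R_i\mathsf E_i\|^2=\|\mathsf E_iR_i\mathsf E_i\|\le\eta.$$

The expectation of the monomial is its compression by $\mathsf E_1\cdots\mathsf E_k$. For each $i$, move the left copy of $\mathsf E_i$ next to the first $R_i$, and the right copy next to the last $R_i$. These occurrences are distinct, so we obtain $2k$ factors of norm at most $\sqrt\eta$. This proves the claim.

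It follows that $\mathbb E\operatorname{tr}Y^2\le4^{m\ell}r\eta^k$, which proves (13).

**Step 4: Halving the main term.** We show that

$$r^{-1}\,\mathbb E\,\Gamma_\gamma\le-(2+16\gamma)\,t\,z'+C_{k,\gamma}\,t^{-k/2}.\tag{16}$$

For each integer $j\ge0$, let $u_j=\sqrt{(j+1+2/\gamma)/t}$ and $\Pi_j=\mathbf 1[L\le u_j^2]$. If $u_j\le\gamma$, let $\Theta_j$ be the spectral projection of $\Phi(\Pi_j)$ above $\frac12+\gamma$. Otherwise, let $\Theta_j=I$. In both cases $\mathbb E\operatorname{rank}\Theta_j\le C_{k,\gamma}ru_j^k$, by (13) in the first case and trivially in the second.

Evaluate $\Gamma_\gamma$ in the basis used for (4). Fix $i$, and fix $b$ with $j\le t\lambda_b<j+1$. With $x=(g_i-1)v_b$, we claim that

$$\sum_{X\in\mathcal B}\sum_a\omega(x_{ab})\,\big|\langle v_a,(1+g_i^{-1})Xx\rangle\big|^2\le(2+16\gamma)\|x\|^2+4\|\Theta_jx\|^2.\tag{17}$$

If $u_j>\gamma$, this follows from $\omega\le1$. Suppose that $u_j\le\gamma$. For $\lambda_a>u_j^2$, we have $x_{ab}>2/\gamma$ and so $\omega(x_{ab})\le2\gamma$. These indices contribute at most $8\gamma\|x\|^2$. For the remaining indices, $\|\Pi_j(g_i^{-1}-1)\|\le\gamma$ gives

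$$\|\Pi_j(1+g_i^{-1})Xx\|\le2\|\Pi_jXx\|+\gamma\|Xx\|.$$

The left side and the first term on the right are both at most $2\|Xx\|$. Hence the square of the left side is at most $4\|\Pi_jXx\|^2+4\gamma\|Xx\|^2$. Summing over $X$ and using $\Phi(\Pi_j)\preceq\frac12+\gamma+\Theta_j$ proves (17).

On the span of the $v_b$ with $j\le t\lambda_b<j+1$, the operator $g_i-1$ has squared norm at most $(j+1)/t$. Summing over these $b$ gives

$$\sum_b\|\Theta_j(g_i-1)v_b\|^2\le\frac{j+1}t\operatorname{rank}\Theta_j.$$

Multiplying (17) by $te^{-t\lambda_b}$ and summing over $i$ and $b$, we get

$$\Gamma_\gamma\le(2+16\gamma)\,t\operatorname{tr}(Le^{-tL})+4k\sum_{j\ge0}(j+1)e^{-j}\operatorname{rank}\Theta_j.$$

Taking expectations proves (16).

**Step 5: Solving the inequality.** Substitute (16) into (8), and use (10) with $\kappa=\gamma^2/5$. With $c=2+16\gamma$ and $p=(k-1-\gamma)/(1+8\gamma)$, we obtain

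$$(1+ct)z'+cp\,z\le C_{k,\gamma}\,t^{-k/2}.$$

Therefore $\big((1+ct)^pz\big)'\le C'_{k,\gamma}\,t^{p-1-k/2}$ for $t\ge1$.

If $k=2$, then $p<1$, so the right side is integrable and $z(t)\le C_\gamma t^{-p}$. Choose $\gamma$ with $2p\ge\beta$ and apply (1).

If $k\ge3$, choose $\gamma$ so small that $p>k/2$. Integration gives $z_k(t)\le C_kt^{-k/2}$. To control the constant, note that $z_{k+k'}\le z_kz_{k'}$ by (2), and that every $k\ge3$ is a sum of numbers from $\{3,4,5\}$. Hence $z_k(t)\le C^kt^{-k/2}$ for an absolute constant $C$, and (1) completes the proof. ■

### B.3. Proof of Proposition 3

For $O(2)$, the element $g_1$ is a reflection with probability $1/2$, and it then fixes a unit vector $v$. Given $g_1$, the vectors $g_2v,\dots,g_kv$ are independent and uniform on the circle. Each lies within $\varepsilon$ of $v$ with probability at least $\varepsilon/\pi$. So the gap is at most $\varepsilon$ with probability at least $\frac12(\varepsilon/\pi)^{k-1}$.

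For $SO(2)$, all $k$ angles lie in $[-\varepsilon,\varepsilon]$ with probability $(\varepsilon/\pi)^k$. The $m$ factors of each product group are independent, which proves the first two claims.

For the third claim, let the rotation angles be $\theta_1,\dots,\theta_k$. By Dirichlet's simultaneous approximation theorem, there is a $j\in[m]$ such that every $j\theta_i$ is within $2\pi/\lfloor m^{1/k}\rfloor$ of $2\pi\mathbb Z$. Any unit vector of frequency $j$ gives the bound. ■

### B.4. Proof of Theorem 4

**Step 1: Recovering the projection.** With probability at least $1-\delta$, we have $\operatorname{gap}(S)>\varepsilon$. For connected $G$ and $k=2$, this follows from Theorem 1. Work on this event.

Since $\|\widetilde A-A_S\|\le\nu\le\varepsilon/2$, exactly $\dim V^G$ singular values of $\widetilde A$ are at most $\varepsilon/2$. So $\widetilde P$ and $P_G$ have equal rank. For a unit vector $v\in V^G$,

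$$\frac\varepsilon2\|(I-\widetilde P)v\|\le\|\widetilde Av\|\le\nu.$$

For orthogonal projections of equal rank, $\|\widetilde P-P_G\|=\|(I-\widetilde P)P_G\|$. Hence $\|\widetilde P-P_G\|\le2\nu/\varepsilon=\zeta$.

**Step 2: Risk bound.** Identify coefficient vectors with functions. Averaging over $G$ is a contraction of $L^2(\mathcal M)$ that fixes $f^\star$ and agrees with $P_G$ on $V$. Therefore

$$\|\widehat f-f^\star\|_{L^2}\le\|\widetilde f-f^\star\|_{L^2}+\zeta\|\widetilde f\|_{L^2}.$$

The unconstrained spectral estimator satisfies $\mathbb E\|\widetilde f-f^\star\|_{L^2}^2=\mathcal O(n^{-s/(s+d/2)})$ (Soleymani et al., 2025b, Appendix B.2, Step 3). In particular, $\mathbb E\|\widetilde f\|_{L^2}^2=\mathcal O(1)$. Since $\zeta^2\le1/n$, the risk bound follows. ■
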